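# The Optimal Approximation Ratio for Resilient Submodular Maximization with Curvature on Feasible Sets and a Fixed Number of Attacks

Claude

*Autonomous unpublished manuscript*

Abstract— **Guarantees for resilient multi-robot planning are often stated in terms of a curvature $\nu$ that is measured only on the strategy sets the robots can execute. We ask what the best guarantee in terms of $\nu$ is. We answer this for a fully communicating team with a monotone submodular objective, given by a value oracle, and any fixed number of worst-case attacks. The optimal ratio is $1-\nu/2$ for $\nu\le 2/3$. For larger $\nu$ it follows an explicit curve that ends at $1-1/e$. A randomized polynomial-time algorithm comes within any fixed $\epsilon$ of this ratio, and exceeding it by $\epsilon$ takes exponentially many queries. For every $0<\nu<1$, the ratio is strictly below $1-\nu/e$, the known optimum for the classical total curvature, and this separation holds even without attacks. Without attacks, a greedy rule with an oblivious bonus achieves $1-\nu/2$ on every matroid.**

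## I. Introduction

Curvature measures how much of a strategy's value can be lost to overlap with other strategies. The classical *total curvature* [6] measures this loss against the entire ground set. For a robot team, the ground set contains all candidate trajectories of all robots, although each robot flies only one. If two alternatives of a single robot cover the same targets, the total curvature is 1, even when different robots never overlap.

Zhou and Tokekar [1], following [2], use a curvature $\nu$ that considers only feasible sets, which contain at most one strategy per robot. In the example above, $\nu=0$. This parameter fits the application better, and it raises two questions:

- *(Curvature)* Does the optimal ratio $1-\kappa/e$ for total curvature $\kappa$ [7] remain achievable with $\nu$ in place of $\kappa$?
- *(Resiliency)* How far can the guarantee $(1-\nu)/2$ of [1] be improved when the number of attacks is fixed?

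We show that the first answer is no, and we settle the second question for a team that forms a single communication clique.

**Related work.** *(Resilient submodular maximization)* Tzoumas et al. combined oblivious and greedy selections under matroid constraints [4]. For $N$ robots in one clique and $\alpha$ attacks, this approach guarantees $\frac12\max[1-\nu,\frac1{\alpha+1},\frac1{N-\alpha}]$ [1], [2]. Zhou et al. later observed that purely oblivious selection guarantees $1-\nu$ [3]. These algorithms are fast for every $\alpha$. For fixed $\alpha$ and a cardinality constraint, Orlin et al. approached $1-1/e$ by enumeration and multi-objective maximization [5]. We borrow the idea of that reduction.

*(Curvature)* Without attacks, the greedy algorithm achieves $1/(1+\kappa)$ on a matroid [6], and $1-1/e$ is achievable for every curvature [10]. Sviridenko et al. proved that $1-\kappa/e$ is optimal [7]. A recent preprint retains that ratio when the *queries* are restricted to feasible sets [9]. We restrict the curvature assumption and allow all queries. Liu et al. studied $\nu$ under the name *partial curvature* and obtained greedy bounds through extensions of the objective [8]. We know of no earlier work that determines the optimal ratio in terms of $\nu$, even without attacks.

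*(Techniques)* Scoring a strategy against a random part of the current solution is the non-oblivious method of Filmus and Ward [11], which has a gradient version [12]. Reweighting a modular term is used in [7] and in the cost-scaled greedy algorithm [13]. Our hardness proof hides an optimal solution, as in [14], [15]. The new ingredients are a coupling of two solutions that uses curvature only on feasible sets, the sampling measure derived from this coupling, and a hard function on which the analysis is tight.

**Contributions.**

- (*Problem*) We pose the approximability of resilient submodular maximization as a function of the curvature on feasible sets.
- (*Solution*) We give an explicit function $\rho(\nu)$ with two properties:
  - *achievability*: for one clique and fixed $\alpha$ and $\epsilon$, a randomized polynomial-time algorithm achieves $\rho(\nu)-\epsilon$;
  - *optimality*: for every $\alpha$, achieving $\rho(\nu)+\epsilon$ takes a number of queries exponential in $N-\alpha$.
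- (*Fast rule*) For $\alpha=0$, a deterministic rule as fast as the greedy algorithm achieves $1-\nu/2$, which is optimal for $\nu\le2/3$.

**Organization of the paper.** Section II states the problem and Section III gives the algorithms. Section IV states the guarantees, Section V compares them with earlier ones, and Section VI concludes. The proofs are in the appendix.

**Notations:** We write $f(s)=f(\{s\})$, $f(\mathcal B\mid\mathcal A)=f(\mathcal A\cup\mathcal B)-f(\mathcal A)$, and $f(s\mid\mathcal A)=f(\{s\}\mid\mathcal A)$. The unit point mass at $0$ is $\delta_0$, and $|\mu|$ is the total mass of a measure $\mu$. Throughout, $c=1-\nu$ and $u=1-y$. Primes denote derivatives with respect to $y$.

## II. Problem Formulation

Each robot $i\in\mathcal R=\{1,\dots,N\}$ has a set $\mathcal X_i$ of $D$ strategies. These sets are disjoint, and their union is $\mathcal X$. A set is *feasible* if it has at most one strategy per robot, and it is an *assignment* if it has exactly one. The feasible sets form a partition matroid $\mathcal I$.

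The objective $f:2^{\mathcal X}\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. The robots form one clique and may query $f$ on any set.

**Problem 1** (Resilient Submodular Maximization). *Given $0\le\alpha<N$, find an assignment attaining*

$$f^\star=\max_{\text{assignments }\mathcal S}\ \ \min_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|\le\alpha}f(\mathcal S\setminus\mathcal A).$$

The attacker sees $\mathcal S$ before acting, also when the algorithm is randomized. We denote a worst-case attack by $\mathcal A^\star(\mathcal S)$.

**Curvature on feasible sets** [1, Eq. 2]: $\nu_f(\mathcal I)$ is the smallest $\nu\in[0,1]$ such that

$$f(s\mid\mathcal S\setminus\{s\})\ge(1-\nu)f(s)\qquad\text{for all }s\in\mathcal S\in\mathcal I. \tag{1}$$

We seek the best approximation ratio for Problem 1 over all objectives with $\nu_f(\mathcal I)\le\nu$.

## III. Algorithm

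### A. The Ratio and the Sampling Measure

For $\nu\le2/3$, set $\tau=1$. For $\nu>2/3$, let $\tau\in[0,1)$ solve

$$\frac{3(1-\nu)}{\nu}=1+\frac{\tau^2}{1+\tau}-\sqrt{1-\tau^2}. \tag{2}$$

The right side increases strictly from $0$ to $3/2$ on $[0,1]$, so $\tau$ is unique and continuous in $\nu$. Define

$$\rho(\nu)=1-\nu\,\frac{e^{\tau-1}}{1+\tau}. \tag{3}$$

A robot will score a strategy by its marginal gain when each teammate is present with probability $y$. The choice $y=0$ gives the oblivious score, and $y=1$ gives the full marginal gain. We mix these scores using a measure $\mu$ on $[0,1]$ that depends only on $\nu$.

For $s\in[0,1]$ and $0\le y<s$, define

$$k_\pm(s,y)=\frac12\Big(1\pm\frac{(1-s)^2}{u^2}\Big),\qquad \mu_s^\pm=k_\pm(s,y)\mathbf 1_{[0,s)}\,dy+\Big(c\int_0^sk_\mp(s,y)\,dy\Big)\delta_0 .$$

For $\nu\le2/3$, we use

$$\mu=\mu_1^+=\tfrac12\,dy+\tfrac c2\,\delta_0 .$$

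The case $\nu>2/3$ needs more notation. Put $a=\sqrt{1-\tau^2}$ and $\sigma=1-a\le\tau$, and let

$$\xi(y)=\begin{cases}u,&0\le y\le\sigma,\\ (a^2+u^2)/(2u),&\sigma< y\le\tau,\\ 1,&\tau< y\le1.\end{cases}$$

On $[\sigma,\tau]$, $\xi$ increases from $a$ to $1$. (For $\nu\le2/3$, the same definitions give $\sigma=1$ and $\xi=u$.) On $[\sigma,\tau]$, define

$$w=\frac{u^3+3a^2u+2a^3}{(a^2+u^2)^2},\qquad m=\frac{2u^2(u^2+2au+3a^2)}{(a+u)^2(a^2+u^2)^2}.$$

For $\nu>2/3$, we use

$$\mu=e^{y-1}\mathbf 1_{[\tau,1]}\,dy+\frac{e^{\tau-1}}{w(\tau)}\Big[w\,\mathbf 1_{[\sigma,\tau]}\,dy+w(\sigma)\mu_\sigma^++\int_\sigma^\tau m(t)\,\mu^-_{1-\xi(t)}\,dt\Big]. \tag{4}$$

All these measures are nonnegative. At $\nu=1$, Eq. 4 reduces to the weight $e^{y-1}$ of [11], [12].

### B. Resilient Maximization Algorithm

Fix $0<\epsilon\le1/12$. Choose $\beta\in(0,1]$ so small that, with $L=(\alpha+1)\lceil1/\beta\rceil$,

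$$\alpha\beta\le\epsilon,\qquad (L+1)^\alpha e^{-\epsilon^2/(8\beta)}\le\epsilon. \tag{5}$$

Let $M$ be the $(\alpha+1)$-th largest of the numbers $\max_{s\in\mathcal X_i}f(s)$. Oblivious selection shows that $f^\star\ge M$. Attacking the top $\alpha$ robots shows that $f^\star\le NM$. We may therefore assume $M>0$.

Algorithm 1 has three steps.

1) It guesses a value $v$ close to $f^\star$ and a small part $\mathcal E$ of an optimal assignment. Robots without a strategy in $\mathcal E$ are *free*. It discards their strategies of large marginal gain (lines 1–3).

2) It maintains a probability vector $\pi_i$ for each free robot. Let $\mathcal S\sim\pi$ be drawn independently across the free robots. Let $\mathcal S_{-i}(y)$ omit robot $i$ and keep each other strategy of $\mathcal S$ independently with probability $y$. For an attack $\mathcal A\subseteq\mathcal E$ and a strategy $s$ of a free robot $i$, define

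$$\phi_{\mathcal A}(\pi)=\mathbb E f\big((\mathcal E\setminus\mathcal A)\cup\mathcal S\big),\qquad q_{\mathcal A}(\pi)_s=\int\mathbb E f\big(s\mid(\mathcal E\setminus\mathcal A)\cup\mathcal S_{-i}(y)\big)\,d\mu(y).$$

The algorithm repeatedly moves $\pi$ along the scores $q_{\mathcal A}$ of the most damaging attack (lines 4–10).

3) It returns the best assignment that it has sampled (line 12).

**Algorithm 1: Resilient Maximization with Curvature on Feasible Sets**

**Input:** strategy sets $\mathcal X_i$, objective $f$, number of attacks $\alpha$, bound $\nu\ge\nu_f(\mathcal I)$, accuracy $\epsilon$

**Output:** an assignment

1. **for** each $v=M(1+\epsilon)^j\le NM$, $j=0,1,\dots$, and each feasible $\mathcal E$ with $|\mathcal E|\le L$ **do**
2. &emsp; $\mathfrak A\leftarrow\{\mathcal A\subseteq\mathcal E:\ |\mathcal A|\le\alpha,\ f(\mathcal E\setminus\mathcal A)<v\}$
3. &emsp; keep the free robots' strategies $s$ with $f(s\mid\mathcal E\setminus\mathcal A)\le\beta v$ for all $\mathcal A\in\mathfrak A$; skip this guess if a free robot keeps none
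4. &emsp; let $\Pi$ be the product of the probability simplices on the kept strategies; pick any $\pi\in\Pi$
5. &emsp; **repeat** $\lceil2N^2D/\epsilon^2\rceil+1$ times
6. &emsp;&emsp; draw $\mathcal S\sim\pi$ and record $\mathcal E\cup\mathcal S$; if $\mathfrak A=\emptyset$, go to the next guess
7. &emsp;&emsp; estimate each $\phi_{\mathcal A}(\pi)$, $\mathcal A\in\mathfrak A$, within $\epsilon v/2$; let $\mathcal A$ have the smallest estimate
8. &emsp;&emsp; compute a sample mean $\hat q$ that estimates $q_{\mathcal A}(\pi)$ within $\epsilon v/(2N)$ in each coordinate
9. &emsp;&emsp; $\pi\leftarrow$ the Euclidean projection of $\pi+\epsilon\hat q/(NDv)$ onto $\Pi$
10. &emsp; **end repeat**
11. **end for**
12. **return** the recorded assignment with the largest value after its worst-case attack

### C. A Fast Rule without Attacks

The *blended greedy rule* starts with $\mathcal S=\emptyset$. As long as some strategy can be added feasibly, it adds one that maximizes

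$$f(s\mid\mathcal S)+(1-\nu)f(s).$$

In [1], some robots use the oblivious score and the others use the greedy score. Here every robot uses a weighted sum of the two.

## IV. Performance Analysis

The analysis rests on one inequality. It says that an assignment is good unless switching to a better assignment's strategies would raise the robots' scores in total.

**Lemma 1.** *Let $f$ be normalized, monotone and submodular, and let it satisfy (1). For any two assignments $\mathcal S=\{s_i\}$ and $\mathcal O=\{o_i\}$, put*

$$\Delta(y)=\sum_i\mathbb E\big[f(o_i\mid\mathcal S_{-i}(y))-f(s_i\mid\mathcal S_{-i}(y))\big].$$

*Then $|\mu|\le1$ and*

$$f(\mathcal S)\ge\rho(\nu)f(\mathcal O)-\int\Delta\,d\mu. \tag{6}$$

**Theorem 1** (Performance of Algorithm 1). *Fix $\alpha$, $\nu$ and $0<\epsilon\le1/12$, and consider Problem 1 with $\nu_f(\mathcal I)\le\nu$.*

1) (Approximation performance) *With probability at least $1-2\epsilon$, Algorithm 1 returns an assignment $\mathcal S$ with*

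$$f(\mathcal S\setminus\mathcal A^\star(\mathcal S))\ge(\rho(\nu)-6\epsilon)f^\star.$$

2) (Running time) *Algorithm 1 uses $(ND)^{L+\alpha+O(1)}$ queries, random draws and arithmetic operations, where $L$ depends only on $\alpha$ and $\epsilon$.*

**Theorem 2** (Optimality). *For every $\nu\in(0,1]$ and $\epsilon>0$, there are $D$ and $\gamma>0$ with the following property. Let $\alpha\ge0$ and let $N-\alpha$ be sufficiently large. For every randomized algorithm making at most $e^{\gamma(N-\alpha)}$ queries, there is an instance with $\nu_f(\mathcal I)\le\nu$ and $f^\star>0$ on which its output $\mathcal S$ satisfies*

$$\mathbb E f(\mathcal S\setminus\mathcal A^\star(\mathcal S))\le(\rho(\nu)+\epsilon)f^\star.$$

**Proposition 1** (Blended greedy rule). *Let $\mathcal I$ be any matroid, and let the normalized, monotone and submodular function $f$ satisfy (1). The blended greedy rule returns $\mathcal S$ with $f(\mathcal S)\ge(1-\nu/2)\max_{\mathcal O\in\mathcal I}f(\mathcal O)$. For Problem 1 with $\alpha=0$, it uses $O(N^2D)$ queries.*

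**Approximation performance.** Theorems 1 and 2 show that $\rho(\nu)$ is the optimal ratio for every fixed $\alpha$. The factor $e^{\tau-1}/(1+\tau)$ increases strictly from $1/e$ to $1/2$ on $[0,1]$. Hence

$$1-\nu/2\le\rho(\nu)<1-\nu/e\qquad(0<\nu<1).$$

Theorem 2 allows unrestricted communication, so it also limits teams that are split into several cliques.

The curvature need not be known. Since $\rho$ is continuous, we can run Algorithm 1 on a finite grid of values of $\nu$, depending only on $\epsilon$, and keep the best output. This loses at most another $\epsilon$.

**Running time.** The exponent in Theorem 1 is large, and the theorem serves to identify the optimal ratio. The blended greedy rule has the cost of the standard greedy algorithm.

## V. Numerical Comparison

Table I evaluates the curvature-dependent guarantees. Its entries are values of the formulas, not simulation results.

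**Table I.** Worst-case ratios.

| $\nu$ | 0.25 | 0.5 | 2/3 | 0.8 | 1 |
|---|---|---|---|---|---|
| $(1-\nu)/2$, any $\alpha$ [1] | 0.375 | 0.250 | 0.167 | 0.100 | 0 |
| $1-\nu$, any $\alpha$ [3] | 0.750 | 0.500 | 0.333 | 0.200 | 0 |
| Blended greedy, $\alpha=0$ | 0.875 | 0.750 | 0.667 | 0.600 | 0.500 |
| **$\rho(\nu)$, optimal for fixed $\alpha$** | **0.875** | **0.750** | **0.667** | **0.637** | **0.632** |
| $1-\nu/e$, for *total* curvature $\nu$ and $\alpha=0$ [7] | 0.908 | 0.816 | 0.755 | 0.706 | 0.632 |

The optimal ratio flattens quickly beyond $2/3$. At $\nu=0.8$, the curvature assumption improves on $1-1/e$ by less than $0.005$.

## VI. Conclusion

We determined the optimal value-oracle approximation ratio in terms of the curvature on feasible sets, for one clique and a fixed number of attacks. It differs from the ratio for total curvature and changes form at $\nu=2/3$.

Two cases remain open here. When $\alpha$ grows with $N$, Theorem 2 still applies but Algorithm 1 is no longer polynomial. For general matroids without attacks, our results give the optimal ratio for $\nu\le2/3$, but we have not shown that $\rho(\nu)$ is achievable for $2/3<\nu<1$.

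## References

[1] L. Zhou and P. Tokekar, "An approximation algorithm for distributed resilient submodular maximization," 2019.

[2] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Resilient active target tracking with multiple robots," *IEEE Robotics and Automation Letters*, 2019.

[3] L. Zhou, V. Tzoumas, G. J. Pappas, and P. Tokekar, "Distributed attack-robust submodular maximization for multi-robot planning," arXiv:1910.01208.

[4] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013.

[5] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Mathematical Programming*, 2018.

[6] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, 1984.

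[7] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Mathematics of Operations Research*, 2017.

[8] Y. Liu, E. K. P. Chong, and A. Pezeshki, "Improved bounds for the greedy strategy in optimization problems with curvature," *Journal of Combinatorial Optimization*, 2019.

[9] "The origin matters: Optimal approximation for monotone submodular maximization with feasible queries," arXiv:2612.41940.

[10] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, 2011.

[11] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, 2014.

[12] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," in *ICML*, 2022.

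[13] S. M. Nikolakaki, A. Ene, and E. Terzi, "An efficient framework for balancing submodularity and cost," in *KDD*, 2021.

[14] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, 1978.

[15] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM Journal on Computing*, 2013.

[16] S. Boucheron, G. Lugosi, and P. Massart, "A sharp concentration inequality with applications," *Random Structures & Algorithms*, 2000.

## Appendix

### a) The extremal profile

The proofs of Lemma 1 and Theorem 2 use the same function. For $\nu>2/3$, define

$$p(y)=\begin{cases}1-\nu y,&0\le y\le\sigma,\\[2pt] c+\nu\big(\frac a3+\frac u2+\frac{u^3}{6a^2}\big),&\sigma\le y\le\tau,\\[2pt] \frac{\nu}{1+\tau}e^{\tau-y},&y\ge\tau.\end{cases}$$

On the middle interval,

$$p'=-\frac{\nu(a^2+u^2)}{2a^2},\qquad p''=\frac{\nu u}{a^2}=-\frac{p'}{\xi}. \tag{7}$$

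At $\sigma$, the first two pieces both have value $c+\nu a$ and slope $-\nu$. At $\tau$, the middle piece has slope $-\nu/(1+\tau)$ and value

$$c+\nu\Big(\frac a3+\frac{1-\tau}2+\frac{(1-\tau)^2}{6(1+\tau)}\Big)=\frac\nu{1+\tau},$$

where the equality is Eq. 2. Thus $p$ is positive, decreasing, convex and continuously differentiable. For $\nu\le2/3$, we use only the first piece, on $[0,1]$.

Let $G_*(y)=\int_0^yp$ and $H_*=G_*+\xi p$. On $[0,\sigma]$,

$$H_*=1-\frac\nu2+\frac{\nu u^2}2,\qquad H_*'=c-p. \tag{8}$$

For $\nu\le2/3$, we have $G_*(1)=1-\nu/2=\rho(\nu)$.

Now let $\nu>2/3$. On $[\sigma,\tau]$, put

$$d=\xi-u=\frac{a^2-u^2}{2u},\qquad V=p+\xi p'.$$

Integrating $(G_*+up)'=up'$ from $\sigma$ gives

$$G_*+up=1-\frac\nu2+\frac{\nu(a^2+u^2)^2}{8a^2}.$$

Since $1-\xi\in[0,\sigma]$, it follows that

$$H_*-dV=G_*+up-d\xi p'=1-\frac\nu2+\frac{\nu\xi^2}2=H_*(1-\xi). \tag{9}$$

We also have $H_*'=\xi'p+V$. By (7), $V'=\xi'p'\le0$, so $V$ decreases from $V(\sigma)=c$ to $V(\tau)=0$.

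At $y=\tau$, Eq. 9 gives $H_*(\tau)=H_*(0)=1$. As $p'=-p$ afterwards, $G_*+p=1$ on $[\tau,\infty)$. Hence $G_*(1)=\rho(\nu)$, and $G_*(y)\to1$ as $y\to\infty$.

### b) Proof for Lemma 1

**A coupling.** Draw independent uniform variables $U_i\in[0,1]$. For $x,y\in[0,1]$, define

$$\mathcal Z(x,y)=\{o_i:U_i>1-x\}\cup\{s_i:U_i<y\},\qquad F(x,y)=\mathbb Ef(\mathcal Z(x,y)).$$

The set $\mathcal Z(x,y)$ is feasible whenever $x+y\le1$. The function $F$ is continuous and nondecreasing, and it is a polynomial on each side of the line $x+y=1$.

Let $\mathcal Z_{-i}$ omit robot $i$. Below the line, raising $x$ moves probability from robot $i$'s state $\emptyset$ to $\{o_i\}$. Above it, probability moves from $\{s_i\}$ to $\{s_i,o_i\}$. Therefore

$$\partial_xF=\begin{cases}\sum_i\mathbb Ef(o_i\mid\mathcal Z_{-i}),&x+y<1,\\ \sum_i\mathbb Ef(o_i\mid\mathcal Z_{-i}\cup\{s_i\}),&x+y>1.\end{cases}$$

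This also holds when some $s_i=o_i$. The sets $\mathcal Z_{-i}$ grow with $x$. By submodularity, $\partial_xF$ is nonincreasing in $x$, including across the line. Thus $F$ is concave in $x$, and by symmetry it is concave in $y$.

**Four inequalities.** Put

$$G(y)=F(0,y),\qquad H(y)=F(\xi(y),y),\qquad P(y)=\sum_i\mathbb Ef(o_i\mid\mathcal S_{-i}(y)).$$

Then $G(0)=0$, $G(1)=f(\mathcal S)$, $H(0)=f(\mathcal O)$ and $\Delta=P-G'$. We claim that

$$G'\ge\frac{H-G}\xi-\Delta\qquad\text{on }(0,1), \tag{10}$$

$$H'\ge\frac{G-H}\xi+c\big(f(\mathcal O)-\Delta(0)\big)\qquad\text{on }(0,\sigma). \tag{11}$$

For $\nu>2/3$, we also claim that

$$H'\le\xi'\,\frac{H-G}\xi+\frac{H-H(1-\xi)}d\qquad\text{on }(\sigma,\tau), \tag{12}$$

$$H\ge f(\mathcal O)\qquad\text{on }[\tau,1]. \tag{13}$$

Ineq. 10 holds because $F$ is concave in $x$ and has slope $P(y)$ at $x=0$.

For Ineq. 11, differentiate along the line $x+y=1$:

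$$H'=\sum_i\mathbb Ef(s_i\mid\mathcal Z_{-i})-\sum_i\mathbb Ef(o_i\mid\mathcal Z_{-i}).$$

The sets $\mathcal Z_{-i}\cup\{s_i\}$ are feasible. By (1), the first sum is at least $c\sum_if(s_i)=c(P(0)-\Delta(0))$, and $P(0)\ge f(\mathcal O)$ by submodularity. The second sum is the left derivative of $F(\cdot,y)$ at $\xi$. By concavity, it is at most $(H-G)/\xi$.

For Ineq. 12, write $H'=\xi'\partial_xF+\partial_yF$, where $\xi'\ge0$. Concavity bounds $\partial_xF$ by the slope of the chord from $(0,y)$. It bounds $\partial_yF$ by the slope of the chord from $(\xi,1-\xi)$. This second chord has length $d$, and $F(\xi,1-\xi)=H(1-\xi)$ because $1-\xi\le\sigma$.

Ineq. 13 is monotonicity.

By part a), the pair $(G_*,H_*)$ satisfies (10)–(13) with equality when $f(\mathcal O)=1$ and $\Delta=0$. Hence

$$g=G-f(\mathcal O)G_*,\qquad h=H-f(\mathcal O)H_*$$

vanish at $0$ and satisfy (10)–(13) with $f(\mathcal O)$ replaced by $0$. We show that these facts alone imply

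$$g(1)\ge-\int\Delta\,d\mu, \tag{14}$$

which is Ineq. 6.

**The interval $[0,\sigma]$.** Fix $s\le\sigma$ with $s<1$, and write $k_\pm=k_\pm(s,y)$. These weights are nonnegative on $[0,s]$ and satisfy $k_+'=-k_-'=(k_+-k_-)/u$. Ineqs. 10 and 11 give

$$(k_\pm g+k_\mp h)'\ge-k_\pm\Delta-ck_\mp\Delta(0).$$

At $y=s$, we have $k_+=1$ and $k_-=0$. Integration yields

$$g(s)\ge-\int\Delta\,d\mu_s^+,\qquad h(s)\ge-\int\Delta\,d\mu_s^-. \tag{15}$$

If $\nu\le2/3$, letting $s\to1$ proves (14). Assume now that $\nu>2/3$.

**The interval $[\sigma,\tau]$.** Put $z=md$. Then $z\ge0$ and $z(\sigma)=0$. Direct calculation gives

$$\xi w'=\frac{u^4+6a^2u^2+8a^3u-3a^4}{2u(a^2+u^2)^2},\qquad \xi'z=\frac{u^4-4a^3u+3a^4}{2u(a^2+u^2)^2},$$

$$w-z=\frac1{a+u}+\frac{a+u}{a^2+u^2}.$$

Adding the first two expressions and differentiating the third shows that

$$\xi w'+\xi'z=w,\qquad (w-z)'=m.$$

Ineqs. 10 and 12 now give

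$$\begin{aligned}(wg-zh)'&\ge w'g+\frac{w-\xi'z}{\xi}(h-g)-(z'+m)h+m\,h(1-\xi)-w\Delta\\&=m\,h(1-\xi)-w\Delta.\end{aligned}$$

We integrate and use $h(\tau)\ge0$, which is Ineq. 13:

$$w(\tau)g(\tau)\ge w(\sigma)g(\sigma)+\int_\sigma^\tau m(t)\,h(1-\xi(t))\,dt-\int_\sigma^\tau w\Delta\,dy. \tag{16}$$

**The interval $[\tau,1]$.** Ineqs. 10 and 13 give $g'+g\ge-\Delta$, so

$$g(1)\ge e^{\tau-1}g(\tau)-\int_\tau^1e^{y-1}\Delta\,dy.$$

Substituting (16) and then (15) proves (14) with the measure in Eq. 4.

**The mass of $\mu$.** The functions $g(y)=h(y)=y$ and $\Delta\equiv-1$ satisfy all the hypotheses used to derive (14). For them, (14) reads $1\ge|\mu|$. ∎

### c) Proof for Theorem 1

Write $\rho=\rho(\nu)\ge1/2$, and let $\mathcal O$ be an optimal assignment.

**Proof of approximation ratio.** Some guess $v$ satisfies $(1-\epsilon)f^\star\le v\le f^\star$. Rescale $f$ so that $v=1$.

We first identify a suitable guess $\mathcal E$. Build $\alpha+1$ disjoint subsets of $\mathcal O$, called layers, one after another. While the current layer has value below $1$, add an unused element whose marginal gain with respect to that layer exceeds $\beta$, if one exists. Each layer has at most $\lceil1/\beta\rceil$ elements, so their union $\mathcal E$ is among the guesses.

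Every $\mathcal A\in\mathfrak A$ misses some layer. That layer lies in $\mathcal E\setminus\mathcal A$, so its value is below $1$. It therefore stopped because no unused element had gain above $\beta$. By submodularity, $f(o\mid\mathcal E\setminus\mathcal A)\le\beta$ for all $o\in\mathcal O\setminus\mathcal E$. Thus line 3 keeps $\mathcal O\setminus\mathcal E$, and its indicator vector $\pi^\star$ lies in $\Pi$.

If $\mathfrak A=\emptyset$, every completion of $\mathcal E$ has value at least $1$ after any attack, and we are done. Otherwise, fix $\mathcal A\in\mathfrak A$ and consider $f_{\mathcal A}=f(\cdot\mid\mathcal E\setminus\mathcal A)$ on the free robots. It is normalized, monotone and submodular. It satisfies (1), because its marginal gains within feasible sets are at least $cf(s)\ge cf_{\mathcal A}(s)$.

Apply Lemma 1 to $f_{\mathcal A}$ and average over $\mathcal S\sim\pi$. Since $s_i$ is independent of $\mathcal S_{-i}(y)$ and $f(\mathcal O\setminus\mathcal A)\ge1$,

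$$\phi_{\mathcal A}(\pi)\ge\rho-\langle q_{\mathcal A}(\pi),\pi^\star-\pi\rangle. \tag{17}$$

Call $\pi$ *good* if $\phi_{\mathcal A}(\pi)\ge\rho-3\epsilon$ for all $\mathcal A\in\mathfrak A$. Suppose that all estimates have the stated accuracy and that the current $\pi$ is not good. The attack chosen in line 7 then has $\phi_{\mathcal A}(\pi)<\rho-2\epsilon$. Ineq. 17 and $\|\pi^\star-\pi\|_1\le2N$ give $\langle\hat q,\pi^\star-\pi\rangle>\epsilon$.

The entries of $\hat q$ lie in $[0,1]$, and projection does not increase the distance to $\pi^\star$. Line 9 therefore decreases $\|\pi-\pi^\star\|_2^2$ by more than

$$\frac{2\epsilon^2}{ND}-\frac{\epsilon^2}{(ND)^2}\,ND=\frac{\epsilon^2}{ND}.$$

This squared distance starts at no more than $2N$. Hence some iteration begins with a good $\pi$.

Consider the sample $\mathcal S$ drawn in the first such iteration. We use the following inequality [16]. Let $Z\ge0$ be a function of independent variables. Suppose that there are functions $Z_i$, not depending on the $i$-th variable, with $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then

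$$\Pr[Z\le(1-\epsilon)\mathbb EZ]\le e^{-\epsilon^2\mathbb EZ/2}.$$

For $\mathcal A\in\mathfrak A$, take $Z=f((\mathcal E\setminus\mathcal A)\cup\mathcal S)/\beta$, and let $Z_i$ omit free robot $i$. Line 3 and submodularity give both hypotheses. Also, $\mathbb EZ\ge(\rho-3\epsilon)/\beta\ge1/(4\beta)$ and $|\mathfrak A|\le(L+1)^\alpha$. By (5), with probability at least $1-\epsilon$,

$$f((\mathcal E\setminus\mathcal A)\cup\mathcal S)\ge\rho-4\epsilon\qquad\text{for all }\mathcal A\in\mathfrak A.$$

Now take any attack on $\mathcal E\cup\mathcal S$, and let $\mathcal A$ be its part in $\mathcal E$. If $\mathcal A\notin\mathfrak A$, the remaining value is at least $1$. Otherwise, each attacked free robot costs at most $\beta$, so the remaining value is at least $\rho-4\epsilon-\alpha\beta\ge\rho-5\epsilon$. Since $v\ge(1-\epsilon)f^\star$, the ratio is at least $\rho-6\epsilon$.

**Proof of running time.** Every estimated quantity is the mean of a variable in $[0,(N+1)v]$. By Hoeffding's inequality, polynomially many samples make all estimates for the guess above accurate with probability at least $1-\epsilon$. The total failure probability is thus at most $2\epsilon$.

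There are $O(1+\epsilon^{-1}\log N)$ values of $v$ and at most $(ND+1)^L$ sets $\mathcal E$. Each guess takes polynomial time, and each recorded assignment is evaluated against at most $(N+1)^\alpha$ attacks. ∎

### d) Proof for Theorem 2

We first take $\nu>2/3$, no attacks, and $n$ robots.

**A function of two variables.** Let $\eta:[a,1]\to[\sigma,\tau]$ be the inverse of $\xi$ on $[\sigma,\tau]$, and let

$$\Omega=\{(x,y):a<x\le1,\ 1-x<y<\eta(x)\}.$$

On $[0,1]\times[0,\infty)$, with $\eta=\eta(x)$, define

$$F_*(x,y)=\begin{cases}H_*(\eta)-(\eta-y)V(\eta),&(x,y)\in\Omega,\\ G_*(y)+xp(y),&\text{otherwise.}\end{cases}$$

The two formulas agree on $y=\eta(x)$ by definition, and on $y=1-x$ by Eq. 9. So $F_*$ is continuous. We claim that both partial derivatives are nonnegative and nonincreasing in each variable.

*Outside $\Omega$,* we have $\partial_xF_*=p$ and $\partial_yF_*=p+xp'$. Hence $\partial_{xx}F_*=0$ and $\partial_{xy}F_*=p'<0$. On the three intervals defining $p$, the derivative $\partial_{yy}F_*$ equals $-\nu$, $p'(1-x/\xi)$ and $p'(1-x)$, respectively. All three are nonpositive, since a point outside $\Omega$ with $\sigma<y<\tau$ has $x\le\xi(y)$.

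*Inside $\Omega$,* the identities $H_*'=\xi'p+V$ and $V'=\xi'p'$ give

$$\partial_xF_*=p(\eta)+(y-\eta)p'(\eta),\qquad\partial_yF_*=V(\eta).$$

Thus $\partial_{xx}F_*=(y-\eta)p''(\eta)\,d\eta/dx\le0$, $\partial_{xy}F_*=p'(\eta)<0$ and $\partial_{yy}F_*=0$.

*On the boundary,* the gradient is continuous across $y=\eta(x)$. On entering $\Omega$ across $x+y=1$, the derivative $\partial_yF_*$ drops from $c$ to $V(\eta)\le c$. The two formulas agree along that line, so $\partial_xF_*$ drops by the same amount.

For $y\ge\tau$, the partial derivatives are $p$ and $(1-x)p$. They are nonnegative there, and hence everywhere. This proves the claim.

On the triangle $x+y\le1$, with derivatives taken from inside the triangle,

$$1\ge\partial_xF_*\ge\partial_yF_*\ge p+up'\ge c. \tag{18}$$

The last step holds because $p+up'$ equals $c$ at $0$ and has derivative $up''\ge0$.

**Hiding the optimum.** Fix $0<\epsilon<1/2$ and define

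$$\hat F(x,y)=\begin{cases}G_*(x+y),&x\le\epsilon,\\ F_*(x-\epsilon,y+\epsilon),&x\ge\epsilon.\end{cases}$$

The values and gradients agree at $x=\epsilon$, since both partial derivatives of $F_*$ equal $p$ at $x=0$. So $\hat F$ also has nonnegative, nonincreasing partial derivatives. The shift preserves $x+y$, so by (18) they lie in $[c,1]$ when $x+y\le1$.

The function $F_*(1-y,y)=G_*+up$ starts at $1$ and has derivative $up'\in[-1,0)$ for $y<1$. Hence $b=F_*(1-\epsilon,\epsilon)$ lies in $[1-\epsilon,1)$, and $\hat F\le b$ when $x+y\le1$.

For an assignment $\mathcal O$, define

$$f_{\mathcal O}(\mathcal T)=\min\Big\{b,\ \hat F\Big(\frac{|\mathcal T\cap\mathcal O|}n,\frac{|\mathcal T\setminus\mathcal O|}n\Big)\Big\}.$$

Before truncation, each marginal gain is an integral of a partial derivative over a segment of length $1/n$. The function is therefore monotone and submodular, and truncation preserves both properties. Truncation changes no value on a feasible set. All marginal gains within feasible sets thus lie in $[c/n,1/n]$, which gives (1). Moreover, $f_{\mathcal O}(\emptyset)=0$ and $f^\star=f_{\mathcal O}(\mathcal O)=b$.

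**The query bound.** Choose $y_b$ with $G_*(y_b)\ge b$, and set $D=\lceil2(y_b+1)/\epsilon\rceil$. Draw $\mathcal O$ uniformly from the assignments, and let

$$f_0(\mathcal T)=\min\{b,G_*(|\mathcal T|/n)\}.$$

Fix a set $\mathcal T$. If $|\mathcal T|\ge(y_b+1)n$, then $f_{\mathcal O}(\mathcal T)=f_0(\mathcal T)=b$. Otherwise, $|\mathcal T\cap\mathcal O|$ is a sum of $n$ independent indicators with total mean at most $\epsilon n/2$. By Hoeffding's inequality, it exceeds $\epsilon n$ with probability at most $e^{-\epsilon^2n/2}$. If it does not, then $f_{\mathcal O}(\mathcal T)=f_0(\mathcal T)$.

Fix the algorithm's random bits, answer its at most $e^{\epsilon^2n/4}$ queries by $f_0$, and count its output as one more query. This run does not depend on $\mathcal O$. By a union bound, $f_{\mathcal O}$ agrees with $f_0$ on all these sets with probability $1-o(1)$. In that event, the run on $f_{\mathcal O}$ is identical, and its output has value at most $G_*(1)=\rho(\nu)$. By averaging, for some $\mathcal O$ the expected ratio is at most

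$$\frac{\rho(\nu)}{1-\epsilon}+o(1).$$

Since $\epsilon$ is arbitrary, this proves the case $\nu>2/3$, $\alpha=0$.

**The case $\nu\le2/3$.** Apply the construction with a parameter $\bar\nu>2/3$, put $\theta=\nu/\bar\nu$, and use the objective

$$\theta f_{\mathcal O}(\mathcal T)+(1-\theta)|\mathcal T|/n.$$

Its marginal gains within feasible sets lie in $[(1-\nu)/n,1/n]$, so it satisfies (1). Its optimum is at least $1-\epsilon$. The added term does not depend on $\mathcal O$, so the same argument bounds the algorithm's expected value by

$$1-\nu\,\frac{1-\rho(\bar\nu)}{\bar\nu}+o(1).$$

As $\bar\nu\downarrow2/3$, the main term tends to $1-\nu/2=\rho(\nu)$.

**Adding attacks.** Take $n=N-\alpha$, and add $\alpha$ robots whose strategies each contribute an additive value of $2$. Ineq. 1 still holds. Feasible sets of the original robots have value at most $1$, so the worst-case attack removes exactly the added robots. The resulting instance of Problem 1 is therefore equivalent to the attack-free instance. ∎

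### e) Proof for Proposition 1

Let $s_1,\dots,s_r$ be the selected strategies, and let $\mathcal S_t=\{s_1,\dots,s_t\}$. Start from an optimal base $\mathcal O_0=\mathcal O$. By matroid exchange, there is $o_t\in\mathcal O_{t-1}\setminus\mathcal S_{t-1}$ such that

$$\mathcal O_t=(\mathcal O_{t-1}\setminus\{o_t\})\cup\{s_t\}$$

is a base containing $\mathcal S_t$. We take $o_t=s_t$ if $s_t\in\mathcal O_{t-1}$. The elements $o_t$ enumerate $\mathcal O$, and $\mathcal O_r=\mathcal S$. For each $t$,

$$f(\mathcal O_{t-1})-f(\mathcal O_t)\le f(o_t\mid\mathcal S_{t-1})-cf(s_t)\le f(s_t\mid\mathcal S_{t-1})-cf(o_t).$$

The first inequality uses submodularity and (1) on the base $\mathcal O_t$. The second is the selection rule, since $o_t$ was available at step $t$. Summing over $t$ and using $\sum_tf(o_t)\ge f(\mathcal O)$ gives

$$2f(\mathcal S)\ge(1+c)f(\mathcal O)=(2-\nu)f(\mathcal O).$$

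In Problem 1, there are $N$ steps with at most $ND$ candidates each. ∎
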